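\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A short proof of the co-existence threshold for privacy-aware competitive diffusion on connected undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two products that compete in a social network can both survive if users sometimes recommend the product that they do not use. Zhao and Zhang studied this effect in a mean-field model. Their main theorem says that, on any connected undirected network, a \emph{perfect} privacy scheme above a spectral threshold yields a stable co-existence equilibrium. We give a short, self-contained proof by differentiating one weighted sum of squares. The same computation shows that this equilibrium attracts every non-zero initial state. We also recover their two other theorems, which concern general privacy schemes: both products die out below the threshold, and above it there is a unique co-existence equilibrium, which is locally stable. The last statement was formulated for complete graphs, and we prove it for all connected undirected networks.
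\end{abstract}

\section{Introduction}

When two products spread by word of mouth over the same network and each user holds at most one of them, the usual prediction is that the weaker one disappears~\cite{prakash}. Zhao and Zhang~\cite{zz} found that privacy changes this prediction. In their model, a user of product $\ell$ advocates product $k$ with probability $r_{\ell k}>0$. These probabilities form the \emph{privacy scheme}. The scheme is \emph{perfect} if $r_{1k}=r_{2k}=\gamma_k$ for $k=1,2$, so that a recommendation says nothing about which product the user holds.

Let $\sigma_1,\sigma_2$ be the spreading strengths of the products, and let $\lambda$ be the largest adjacency eigenvalue of a connected undirected network. The main theorem of~\cite{zz} (Theorem~1 there) states that a perfect scheme gives a stable co-existence equilibrium whenever $\sigma_1\gamma_1+\sigma_2\gamma_2>1/\lambda$. The purpose of this paper is to prove it simply.

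\textbf{Main results.} All results concern the mean-field model of~\cite{zz} on a connected undirected network.
\begin{itemize}
\item For perfect schemes above the threshold, we prove the main theorem of~\cite{zz}, together with convergence from every non-zero initial state (Theorem~\ref{thm:perfect}). The whole proof is in Appendices~\ref{app:lemmas} and~\ref{app:perfect}.
\item For general schemes above the threshold, we prove that the co-existence equilibrium exists, is unique, and is locally stable (Theorem~\ref{thm:general}). This removes the complete-graph hypothesis of~\cite[Theorem~2]{zz}. Below the threshold we prove extinction from every initial state (Theorem~\ref{thm:extinct}), which contains~\cite[Theorem~3]{zz}.
\end{itemize}

\textbf{Challenge.} The equilibrium equations reduce to those of a single product. The differential equations do not, because the products may have different healing rates. Stability is therefore a question about a coupled system of dimension $2n$, where $n$ is the number of users.

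\textbf{Technical approach.} Under a perfect scheme, the two adoption vectors, suitably rescaled, relax toward the same moving target at different speeds. We divide the squared error of each product by its speed and take a weighted average. The speeds cancel on differentiation. What remains is the expression that a single product would give, minus a variance. Stability, uniqueness and convergence all follow from this.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:results} give the model and the theorems, Section~\ref{sec:sketch} outlines the proofs, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Related Work}\label{sec:related}

\textbf{Single-product diffusion.} The global behavior of the network Susceptible-Infected-Susceptible ($SIS$) model goes back to Lajmanovich and Yorke~\cite{ly}. The closest precedent for our method is the quadratic Lyapunov function of Khanafer \emph{et al.}~\cite{kbg} for that model. Our identity~(\ref{eq:split}) and its use in~(\ref{eq:key}) are their single-virus computation, specialized to undirected networks. What we add is the weighting that carries it over to two products with unequal healing rates. Several other ingredients are also known: Lemma~\ref{lem:exist} is the usual monotone iteration (see, e.g., \cite{mei}), Lemma~\ref{lem:schur} is the Schur test, and linear Lyapunov functions are a standard way to prove extinction~\cite{fall}. We prove each of these steps in full.

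\textbf{Competitive diffusion.} Prakash \emph{et al.}~\cite{prakash} obtained the ``winner takes all'' result for the model without privacy. Ye \emph{et al.}~\cite{yal} analyzed competing viruses through an order, preserved by the dynamics, in which one virus increases and the other decreases. Privacy destroys this order, since users of one product help to spread the other. Maitra \emph{et al.}~\cite{mhs} proved co-existence results for two strains that mutate within hosts. Their population is well mixed, and their argument is planar.

\textbf{Privacy-aware diffusion.} The only earlier argument for the main theorem that we know of is the original one~\cite[Appendix~B]{zz}. It classifies the equilibria using three lemmas and the $SIS$ threshold theorem. It then computes the four blocks of the Jacobian, takes a Schur complement that depends on the unknown complex eigenvalue, and estimates the spectrum of the result. A further computation handles the zero equilibrium. We keep the observation of~\cite{zz} that the co-existence equilibrium splits an $SIS$ equilibrium in fixed proportions, but our proof of Theorem~\ref{thm:perfect} needs none of the steps just listed. It also avoids a spectral inequality used there that fails on irregular networks; see Remark~\ref{rem:gap}.

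\section{System Model}\label{sec:model}

\subsection{Privacy-Aware Competitive Diffusion}

Throughout, $A=(a_{ij})$ is the adjacency matrix of a connected undirected network of $n\ge2$ users. By the Perron--Frobenius theorem, its largest eigenvalue $\lambda$ has an eigenvector $\phi>0$. Inequalities between vectors, including strict ones, hold in every entry.

Product $k\in\{1,2\}$ has infection rate $\beta_k>0$ and healing rate $\delta_k>0$. We put $\sigma_k=\beta_k/\delta_k$ and $\tau_k=1/\delta_k$. A privacy scheme always satisfies $r_{\ell k}>0$ and $r_{\ell1}+r_{\ell2}\le1$. The vector $P_k\in\mathbb R^n$ lists the probabilities that the users hold product $k$. With
\[
q=P_1+P_2,\qquad s_i=1-q_i,\qquad S=\diag(s_1,\dots,s_n),
\]
the model of~\cite{zz} is
\begin{equation}\label{eq:model}
\dot P_k=-\delta_kP_k+\beta_kSA\,(r_{1k}P_1+r_{2k}P_2),\qquad k=1,2.
\end{equation}
The state space is the compact polytope $\Omega=\{P_1\ge0,\ P_2\ge0,\ P_1+P_2\le\mathbf 1\}$. Solutions stay in $\Omega$, because the vector field never points outward: whenever an entry of $P_1$, $P_2$ or $s$ vanishes at a point of $\Omega$, its derivative there is non-negative.

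As in~\cite{zz}, an equilibrium is \emph{stable} if all eigenvalues of its Jacobian have negative real parts, and it is a \emph{co-existence equilibrium} if $P_1,P_2>0$. The conclusion that the system reaches a stable co-existence equilibrium is given a local meaning in~\cite[Section~I]{zz}: exactly one equilibrium is stable, and it is positive. We say so explicitly whenever we prove convergence from arbitrary initial states as well.

\subsection{The Combined Spreading Strength}

The positive $2\times2$ matrix $G$ with entries $G_{k\ell}=\sigma_kr_{\ell k}$ has largest eigenvalue
\[
\rho=\tfrac12\Big[\sigma_1r_{11}+\sigma_2r_{22}+\sqrt{(\sigma_1r_{11}-\sigma_2r_{22})^2+4\sigma_1\sigma_2r_{12}r_{21}}\,\Big].
\]
Let $(v_1,v_2)$ be the corresponding positive eigenvector with $v_1+v_2=1$. For a perfect scheme the two columns of $G$ coincide, and
\begin{equation}\label{eq:perfectv}
\rho=\sigma_1\gamma_1+\sigma_2\gamma_2,\qquad v_k=\sigma_k\gamma_k/\rho.
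\end{equation}

\section{Main Results}\label{sec:results}

The theorems carry the same numbers as their counterparts in~\cite{zz}.

\subsection{Conditions for a Stable Co-Existence Equilibrium}

\begin{thm}[\textbf{Perfect Privacy Schemes}]\label{thm:perfect}
Let the network be connected and undirected, let the scheme be perfect, and suppose that $\sigma_1\gamma_1+\sigma_2\gamma_2>1/\lambda$. Then (\ref{eq:model}) has a stable co-existence equilibrium $(v_1q^*,v_2q^*)$ with $q^*\in(0,1)^n$, and every solution starting in $\Omega\setminus\{0\}$ converges to it. In particular, no other equilibrium in $\Omega$ is stable.
\end{thm}

The proof is in Appendix~\ref{app:perfect}.

\begin{thm}[\textbf{General Privacy Schemes}]\label{thm:general}
Let the network be connected and undirected, and let the scheme satisfy $\rho>1/\lambda$. Then (\ref{eq:model}) has exactly two equilibria in $\Omega$. One is $0$, which is unstable. The other is a stable co-existence equilibrium $(v_1q^*,v_2q^*)$ with $q^*\in(0,1)^n$.
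\end{thm}

The proof is in Appendix~\ref{app:general}. The complete graph, for which $\lambda=n-1$, gives~\cite[Theorem~2]{zz}.

\textbf{Comparing Theorems~\ref{thm:perfect} and~\ref{thm:general}.} Theorem~\ref{thm:general} allows more schemes, but its stability conclusion is local. We do not prove global convergence above the threshold for imperfect schemes.

\subsection{Conditions for Extinction}

\begin{thm}\label{thm:extinct}
Let the network be connected and undirected, and let the scheme satisfy $\rho<1/\lambda$. Then $0$ is a stable equilibrium of (\ref{eq:model}), and every solution in $\Omega$ converges to it exponentially fast.
\end{thm}

The proof is in Appendix~\ref{app:general}.

\begin{rem}
Adding the two rows of $Gv=\rho v$ gives $\rho=\sum_\ell v_\ell(\sigma_1r_{\ell1}+\sigma_2r_{\ell2})\le\max_k\sigma_k$. So if $\max_k\sigma_k<1/\lambda$, Theorem~\ref{thm:extinct} applies to every scheme. If $\sigma_k>1/\lambda$ for some $k$, Theorem~\ref{thm:perfect} applies to every perfect scheme with $\gamma_k$ close enough to $1$. Both consequences were noted in~\cite{zz}.
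\end{rem}

\section{Proof Sketches of Theorems~\ref{thm:perfect}--\ref{thm:extinct}}\label{sec:sketch}

\subsection{Ideas to Establish Theorem~\ref{thm:perfect}}

\textbf{Dynamical system.} In all the proofs we use the variables $x_k=P_k/v_k$, so that $q=v_1x_1+v_2x_2$. For a perfect scheme, (\ref{eq:perfectv}) turns (\ref{eq:model}) into
\begin{equation}\label{eq:perfect}
\tau_k\dot x_k=\rho SAq-x_k,\qquad k=1,2.
\end{equation}

\textbf{Equilibrium.} A monotone iteration produces a positive fixed point $q^*$ of the map $q\mapsto\rho SAq$. Then $x_1=x_2=q^*$ is an equilibrium.

\textbf{Stability.} The function
\[
V=\frac12\sum_{k=1}^2v_k\tau_k\sum_{i=1}^n\frac{(x_{k,i}-q_i^*)^2}{1-q_i^*}
\]
has a negative derivative everywhere in $\Omega$ except at this equilibrium and at the origin. The origin is a strict local maximum of $V$ on $\Omega$, so no other solution can converge to it.

\subsection{Ideas to Establish Theorems~\ref{thm:general} and~\ref{thm:extinct}}

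For a general scheme, we take the difference of the two equations and a weighted average of them. The difference shows that $x_1=x_2$ at any equilibrium, and it lets us express an eigenvector of the Jacobian through one vector in $\mathbb C^n$. The average then locates the eigenvalue. Paired with $\phi$, the same average gives a linear function that decides the stability of the origin.

\section{Conclusion}\label{sec:conclusion}

For perfect schemes above the threshold on a connected undirected network, one sum of squares proves that the co-existence equilibrium is stable and attracts every non-zero state. For general schemes, uniqueness and local stability hold on the same networks. We leave open whether the equilibrium attracts every non-zero state in that case too.

\appendices

\section{Useful Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:exist}
If $\rho\lambda>1$, there is $q^*\in(0,1)^n$ with $q^*=\rho S^*Aq^*$, where $s_i^*=1-q_i^*$ and $S^*=\diag(s^*)$.
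\end{lem}

\begin{proof}
We need a positive fixed point of the map $T(q)_i=\rho(Aq)_i/(1+\rho(Aq)_i)$. On non-negative vectors, $T$ is continuous and order-preserving, with values in $[0,1)^n$. For small $\varepsilon>0$ we have $T(\varepsilon\phi)_i=\rho\lambda\varepsilon\phi_i/(1+\rho\lambda\varepsilon\phi_i)\ge\varepsilon\phi_i$ for all $i$. Hence the iterates of $\varepsilon\phi$ increase to a fixed point in $(0,1)^n$.
\end{proof}

\begin{lem}\label{lem:schur}
Let $S=\diag(s)$ with $s>0$, and suppose that $y=\rho SAy$ for some $y>0$. Then $\rho\,|w^TAw|\le\sum_iw_i^2/s_i$ for all $w\in\mathbb R^n$.
\end{lem}

\begin{proof}
Multiply $2|w_iw_j|\le w_i^2y_j/y_i+w_j^2y_i/y_j$ by $\rho a_{ij}/2$ and sum over $i,j$. As $A$ is symmetric, the right side sums to $\sum_iw_i^2\rho(Ay)_i/y_i=\sum_iw_i^2/s_i$.
\end{proof}

\section{Proving Theorem~\ref{thm:perfect}}\label{app:perfect}

Take $q^*$ from Lemma~\ref{lem:exist}. Then $x_1=x_2=q^*$ is an equilibrium of (\ref{eq:perfect}). Put
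\[
u_k=x_k-q^*,\qquad e=q-q^*=v_1u_1+v_2u_2,\qquad \langle w,w'\rangle=\sum_i\frac{w_iw_i'}{s_i^*},\qquad \|w\|^2=\langle w,w\rangle.
\]

\subsection{The Lyapunov Inequality}

Since $S=S^*-\diag(e)$,
\begin{equation}\label{eq:split}
\rho SAq-q^*=\rho S^*Ae-\rho\diag(Aq)\,e.
\end{equation}
Lemma~\ref{lem:schur}, applied to $S^*$ and $q^*$, gives $\langle e,\rho S^*Ae\rangle=\rho e^TAe\le\|e\|^2$. Therefore
\begin{equation}\label{eq:key}
\langle e,\rho SAq-q^*\rangle\le\|e\|^2-\rho\sum_i\frac{(Aq)_i}{s_i^*}\,e_i^2.
\end{equation}
Now let $V=\frac12\sum_kv_k\tau_k\|u_k\|^2$. By (\ref{eq:perfect}), $\tau_k\dot u_k=(\rho SAq-q^*)-u_k$, so
\[
\dot V=\langle e,\rho SAq-q^*\rangle-\sum_kv_k\|u_k\|^2.
\]
As $v_1+v_2=1$, the last sum equals $\|e\|^2+v_1v_2\|u_1-u_2\|^2$. With (\ref{eq:key}), this yields
\begin{equation}\label{eq:lyap}
\dot V\le-W,\qquad\text{where}\quad W=v_1v_2\|u_1-u_2\|^2+\rho\sum_i\frac{(Aq)_i}{s_i^*}\,e_i^2.
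\end{equation}

\subsection{Stability of the Equilibrium}

Linearizing at the equilibrium just replaces $\diag(Aq)$ by $\diag(Aq^*)$ on the right of (\ref{eq:split}). So the linearized system satisfies (\ref{eq:lyap}) with $Aq^*>0$ in place of $Aq$. Then $W$ is a positive definite quadratic form in $(u_1,u_2)$, because $u_1-u_2$ and $e$ determine $u_1$ and $u_2$. Thus $\dot V\le-\eta V$ for some $\eta>0$. All solutions of the linearized system decay exponentially, so all eigenvalues of the Jacobian have negative real parts.

\subsection{Convergence from Every Non-Zero State}

On $\Omega$ we have $W\ge0$. Suppose that $W=0$. Then $x_1=x_2=q$, and $q_i=q_i^*$ whenever $(Aq)_i>0$. If some $q_j$ is positive, each neighbor $i$ of $j$ therefore has $q_i=q_i^*>0$, and connectivity gives $q=q^*$. So $W$ has only two zeros in $\Omega$: the origin and the co-existence equilibrium.

Take a solution starting in $\Omega\setminus\{0\}$. By (\ref{eq:lyap}) and $V\ge0$, we have $\int_0^\infty W\,dt<\infty$. Also, $\dot W$ is bounded because $\Omega$ is compact. Hence $W\to0$, and the solution, being continuous, converges to one of the two zeros.

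Suppose that it converges to the origin. By uniqueness of solutions it never equals the origin, so at some time $0\le x_1,x_2\le q^*$ and $(x_1,x_2)\ne0$. At that time every square $(x_{k,i}-q_i^*)^2$ is at most $(q_i^*)^2$, and at least one is smaller. So $V$ is strictly below its value at the origin. This is a contradiction, since $V$ never increases.

The solution therefore converges to the co-existence equilibrium. It follows that the origin is the only other equilibrium in $\Omega$. It is not stable, since a stable equilibrium attracts all nearby states. \hfill$\blacksquare$

\begin{rem}\label{rem:gap}
The weights $1/s_i^*$ make $S^*A$ self-adjoint. The argument in~\cite[Appendix~B]{zz} works without weights and uses $\lambda_{\max}(S^*A+AS^*)\le2\lambda_{\max}(S^*A)$. However, $2S^*A$ is similar to the matrix with entries $2a_{ij}(s_i^*s_j^*)^{1/2}\le a_{ij}(s_i^*+s_j^*)$. By strict monotonicity of the Perron eigenvalue, the inequality is false unless $s^*$ is constant, and a constant $s^*$ forces the network to be regular. The proof above shows that the theorem itself is unaffected.
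\end{rem}

\section{Proving Theorems~\ref{thm:general} and~\ref{thm:extinct}}\label{app:general}

For a general scheme, (\ref{eq:model}) reads $\tau_k\dot x_k=\rho SA\sum_\ell K_{k\ell}x_\ell-x_k$, where $K_{k\ell}=G_{k\ell}v_\ell/(\rho v_k)$. The matrix $K$ is positive and its rows sum to $1$. Put
\[
\kappa=1-K_{12}-K_{21},\qquad\theta_1=\frac{K_{21}}{1-\kappa},\qquad\theta_2=\frac{K_{12}}{1-\kappa},\qquad y=\theta_1x_1+\theta_2x_2.
\]
Then $|\kappa|<1$, the weights $\theta_k$ are positive with sum $1$, and
\begin{equation}\label{eq:general}
\tau_k\dot x_k=\rho SA\,[\kappa x_k+(1-\kappa)y]-x_k,\qquad k=1,2.
\end{equation}

\subsection{The Zero Equilibrium and Theorem~\ref{thm:extinct}}

Let $N=\sum_k\theta_k\tau_k\,\phi^Tx_k$ and $\delta=\min_k\delta_k$. All coefficients of $N$ are positive, and $\phi^Ty\ge\delta N$ when $x_1,x_2\ge0$. Averaging (\ref{eq:general}) with the weights $\theta_k$ gives, on $\Omega$,
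\begin{equation}\label{eq:linear}
\dot N=\phi^T(\rho SA-I)y\le(\rho\lambda-1)\,\phi^Ty.
\end{equation}
The linearization at the origin is (\ref{eq:general}) with $S=I$. Its matrix is non-negative off the diagonal, so it preserves non-negativity, and it satisfies (\ref{eq:linear}) with equality.

If $\rho\lambda<1$, then $\dot N\le-(1-\rho\lambda)\delta N$ for all solutions in $\Omega$ and for all non-negative solutions of the linearization. The latter span all its solutions. This proves Theorem~\ref{thm:extinct}. \hfill$\blacksquare$

If $\rho\lambda>1$, non-negative solutions of the linearization satisfy $\dot N\ge(\rho\lambda-1)\delta N$, so the origin is unstable. From now on we assume $\rho\lambda>1$. We reuse $q^*$, $u_k$, $e$ and $\langle\cdot,\cdot\rangle$ from Appendix~\ref{app:perfect}, as well as (\ref{eq:key}), whose proof did not require a perfect scheme.

\subsection{Non-Zero Equilibria}

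The state $x_1=x_2=q^*$ is an equilibrium of (\ref{eq:general}). Consider any non-zero equilibrium in $\Omega$. It has $s>0$, since $s_i=0$ would give $x_{1,i}=x_{2,i}=0$ by (\ref{eq:general}), and hence $s_i=1$. The average and the difference of the two equations are
\[
y=\rho SAy,\qquad w=\kappa\rho SAw,\quad\text{where }w=x_1-x_2.
\]
As $y\ge0$ is non-zero, the first equation and connectivity give $y>0$. Lemma~\ref{lem:schur} then gives $\sum_iw_i^2/s_i=\kappa\rho\,w^TAw\le|\kappa|\sum_iw_i^2/s_i$, so $w=0$. Thus $x_1=x_2=y=q>0$ and $\rho SAq=q$. The left side of (\ref{eq:key}) is now $\|e\|^2$, which forces $e=0$. Hence $x_1=x_2=q^*$.

\subsection{Stability of the Co-Existence Equilibrium}

Extend $\langle\cdot,\cdot\rangle$ to $\mathbb C^n$, conjugating the first argument. The matrix $H=\rho S^*A$ is self-adjoint for this inner product, and its eigenvalues lie in $[-1,1]$ by Lemma~\ref{lem:schur}. So
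\[
L=I-H\qquad\text{and}\qquad M=I-\kappa H
\]
have a common orthonormal eigenbasis, with eigenvalues $l_j\ge0$ and $m_j>0$ respectively. The diagonal matrix $C=\rho\diag(Aq^*)$ is positive definite.

Suppose that the Jacobian has an eigenvalue $\mu=\xi+\mathrm i\omega$ with $\xi\ge0$, and let $(u_1,u_2)$ be an eigenvector. Linearizing (\ref{eq:general}) and using $(1-\kappa)H=M-L$, we get
\begin{equation}\label{eq:eigen}
(\mu\tau_kI+M)u_k=(M-L)(\theta_1u_1+\theta_2u_2)-Ce,\qquad e=v_1u_1+v_2u_2.
\end{equation}
The right side does not depend on $k$, and the two matrices $\mu\tau_kI+M$ are invertible and commute. Hence there is $z\ne0$ with
\[
u_1=(\mu\tau_2I+M)z,\qquad u_2=(\mu\tau_1I+M)z.
\]
Define the positive numbers
\[
a=\tau_1\tau_2,\qquad b=\theta_1\tau_1+\theta_2\tau_2,\qquad c=\theta_1\tau_2+\theta_2\tau_1,\qquad d=v_1\tau_2+v_2\tau_1.
\]
Averaging (\ref{eq:eigen}) with the weights $\theta_k$ gives
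\begin{equation}\label{eq:pencil}
\big[\mu(a\mu I+bM)+L(c\mu I+M)\big]z=-Ce,\qquad e=(d\mu I+M)z\ne0.
\end{equation}
Let $z_j$ denote the coordinates of $z$ in the eigenbasis.

\textbf{Complete graphs.} The case treated in~\cite{zz} is now immediate. Here $q^*=(1-1/(\rho\lambda))\mathbf 1$, so $C=\chi I$ with $\chi=\rho\lambda-1>0$. For any $j$ with $z_j\ne0$, (\ref{eq:pencil}) becomes
\[
a\mu^2+(bm_j+cl_j+d\chi)\mu+m_j(l_j+\chi)=0.
\]
This is impossible, as a quadratic with positive coefficients has no root with $\xi\ge0$.

\textbf{Arbitrary connected graphs.} Taking the inner product of $e$ with (\ref{eq:pencil}) gives
\begin{equation}\label{eq:negative}
\sum_j|z_j|^2F(l_j,m_j)=-\langle e,Ce\rangle<0,
\end{equation}
where
\begin{align*}
F(l,m)&=(d\bar\mu+m)\big[\mu(a\mu+bm)+l(c\mu+m)\big]\\
&=(ad|\mu|^2+bm^2)\mu+m(a\mu^2+bd|\mu|^2)+l\big[cd|\mu|^2+m(c\mu+d\bar\mu)+m^2\big].
\end{align*}
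For $l\ge0$, $m>0$ and $\xi\ge0$, we read off
\[
\re F\ge m(bd-a)\omega^2,\qquad \im F=\omega\big[ad|\mu|^2+bm^2+2am\xi+lm(c-d)\big].
\]
If $d\le c$, the last bracket is positive. The sum in (\ref{eq:negative}) is real, so $\omega=0$. If $d>c$, then $bd-a>bc-a=\theta_1\theta_2(\tau_1-\tau_2)^2\ge0$. In both cases $\re F(l_j,m_j)\ge0$ for every $j$, contradicting (\ref{eq:negative}). So the co-existence equilibrium is stable, and Theorem~\ref{thm:general} is proved. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{prakash}
B.~A. Prakash, A.~Beutel, R.~Rosenfeld, and C.~Faloutsos, ``Winner takes all: Competing viruses or ideas on fair-play networks,'' in \emph{Proc. WWW}, 2012.

\bibitem{zz}
J.~Zhao and J.~Zhang, ``Preserving privacy enables `co-existence equilibrium' of competitive diffusion in social networks,'' arXiv:1911.05492, 2019.

\bibitem{ly}
A.~Lajmanovich and J.~A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Mathematical Biosciences}, vol.~28, 1976.

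\bibitem{kbg}
A.~Khanafer, T.~Ba\c{s}ar, and B.~Gharesifard, ``Stability of epidemic models over directed graphs: A positive systems approach,'' \emph{Automatica}, vol.~74, 2016. arXiv:1407.6076.

\bibitem{mei}
W.~Mei, S.~Mohagheghi, S.~Zampieri, and F.~Bullo, ``On the dynamics of deterministic epidemic propagation over networks,'' \emph{Annual Reviews in Control}, vol.~44, 2017.

\bibitem{fall}
A.~Fall, A.~Iggidr, G.~Sallet, and J.~J. Tewa, ``Epidemiological models and Lyapunov functions,'' \emph{Mathematical Modelling of Natural Phenomena}, vol.~2, no.~1, 2007.

\bibitem{yal}
M.~Ye, B.~D.~O. Anderson, and J.~Liu, ``Convergence and equilibria analysis of a networked bivirus epidemic model,'' arXiv:2111.07507, 2021.

\bibitem{mhs}
U.~Maitra, A.~R. Hota, and V.~Srivastava, ``Bi-virus SIS epidemic propagation under mutation and game-theoretic protection adoption,'' arXiv:2510.01570, 2025.

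\end{thebibliography}

\end{document}
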